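# Conditional Computation with Dependent Inputs: The Exact Minimax Tradeoff for a Single Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much computation a high-dimensional neuron can save by exiting early when its inputs may be dependent and its labels are arbitrary. At every budget, the minimax generalization error over standardized inputs equals the value of a scalar stopping problem. A conditional perceptron with nested random pruning masks achieves this value, and no adaptive way of reading the inputs does better. For Gaussian-like weights and a standard normal local field, saving a fraction $\epsilon$ of the computation costs an excess error of $\exp(-(\kappa+o(1))/\epsilon^3)$, where $\kappa\approx0.1233$. The previous bound was a power of $\epsilon$, required independent Gaussian inputs, and had no converse. The constant $\kappa$ remains sharp over isotropic inputs, where every fixed reading order, including the usual magnitude order, has worst-case excess error at least of order $\epsilon^4$.

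## 1. Introduction

An early exit lets a network answer from a partial computation when that computation looks decisive [15]. Koyuncu [9] reduced this mechanism to one neuron, the conditional perceptron, which consults its largest weights first. For Gaussian inputs and a linear teacher, Theorem 3 of [9] bounds the excess error of saving a fraction $\epsilon$ of the floating point operations (FLOPs) by $(\epsilon/q)^{1/(2(1-\rho^2))}$. Here $q$ is the pruning rate and $\rho$ is an alignment parameter. The later version [10] has $2\epsilon/q$ in place of $\epsilon/q$ and notes that the bound is not a tight characterization. We know of no better published bound for this model. Pelossof and Ying [13] analyze early stopping for independent summands and leave dependence and importance sampling to future work. Empirically calibrated exits are studied in [12].

We drop the Gaussian model and the teacher, and find the exact minimax tradeoff at every budget (Theorem 3). We then evaluate it near full computation (Theorem 4). In the setting of [9, 10], the resulting bound decays faster than every power of $\epsilon$ (Corollary 5).

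Several ingredients are known. Our estimator is that of Horvitz and Thompson [8], with truncated size-proportional probabilities of the kind used in [5, 6, 17]. Importance sampling has been applied to pruning [3], inner product search [16], and sequential audits [14]. Diffuse Gaussian priors on stratum means are classical in minimax survey sampling [2]. Comparing adaptive Gaussian experiments through their posterior variances follows the idea of [11]; see also [1]. The scalar problem is a version of Chernoff's test for the sign of a drift [4, 7], with a nonlinear cost. Our contribution is the exact reduction of the compute–accuracy problem to this test, in both directions, and the rates that follow.

Section 2 defines the neuron, Section 3 describes its high-dimensional limit, and Section 4 states the generalization results. All proofs are in the appendices.

## 2. Randomized Conditional Perceptrons

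Let $\mathbf w\in\mathbb R^n$ have unit norm. The unconditional perceptron outputs $\operatorname{sgn}(\mathbf w^T\mathbf x)$ using $2n$ FLOPs. Put $a_i\triangleq\sqrt n|w_i|$, and round it up to $\bar a_i\triangleq(\lfloor\sqrt n\,a_i\rfloor+1)/\sqrt n$. Draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. For $\lambda>0$, define

$$p_i(\lambda)\triangleq\min\{1,\bar a_i/\lambda\},\qquad \hat S(\lambda)\triangleq\sum_{i:\,U_i\le p_i(\lambda)}\frac{w_ix_i}{p_i(\lambda)}.\tag{1}$$

Large weights are always kept, while small ones are sampled and rescaled. The set of retained weights grows as $\lambda$ decreases. For every fixed $\mathbf x$, the estimate $\hat S(\lambda)$ has mean $\mathbf w^T\mathbf x$ and variance

$$Q(\lambda)\triangleq\frac1n\sum_i g_i(\lambda)x_i^2,\qquad g_i(\lambda)\triangleq a_i^2\Big(\frac1{p_i(\lambda)}-1\Big)\in[0,\lambda^2].$$

Let $\hat Q(\lambda)$ be the average of $g_i(\lambda)x_i^2$ over $\lceil\sqrt n\rceil$ independent uniform indices.

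A *randomized conditional perceptron* has exits $\lambda_1>\dots>\lambda_J>0$ that do not depend on $n$. It computes the pairs $(\hat S(\lambda_j),\hat Q(\lambda_j))$ in order. At the start and after each pair, it spends $O(1)$ operations to choose, possibly at random, between outputting a label and continuing. If it passes every exit, it computes $\mathbf w^T\mathbf x$ before answering.

The main example is the *threshold design* with parameters $z,v_1,\dots,v_J>0$. It outputs $\operatorname{sgn}\hat S(\lambda_j)$ at the first $j$ for which

$$|\hat S(\lambda_j)|>z\sqrt{\max\{\hat Q(\lambda_j),v_j\}},\tag{2}$$

and outputs $\operatorname{sgn}(\mathbf w^T\mathbf x)$ if there is no such $j$. All random choices can be made before any input arrives. Errors and costs are averaged over these choices.

To count FLOPs, group the indices by the value of $\min\{\bar a_i,\lambda_1\}$. There are $O(\sqrt n)$ groups, and each $p_i(\lambda_j)$ is constant on each group. Keep one running sum of $w_ix_i$ per group. A run that reads the inputs in a set $R$ then takes at most $2|R|+O(\sqrt n)$ FLOPs.

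Our lower bounds apply to every *procedure*, meaning any randomized algorithm that reads coordinates adaptively and then outputs a label. A procedure may know $\mathbf w$ and the data distribution. As in [9], we charge two FLOPs per coordinate read. All its other computation is free. Its *saving* is $1-\mathrm E|R|/n$, so the constraint $\overline\mu_c'\le1-\epsilon$ of [9] asks for a limiting saving of at least $\epsilon$.

## 3. A Limit Theorem for Randomized Pruning

Consider deterministic weight vectors, one for each $n$. We assume that the empirical distribution of $a_1,\dots,a_n$ converges weakly to the law of a random variable $A>0$, called the *profile*. Typical points of the sphere have the half-normal profile $A=|N(0,1)|$, and binary weights have $A=1$. Define

$$V(\lambda)\triangleq\mathrm E[A(\lambda-A)_+],\qquad \psi(\lambda)\triangleq\mathrm E(1-A/\lambda)_+^2,\qquad D(v)\triangleq\inf_{\lambda>0}\Big\{\frac v{\lambda^2}+\psi(\lambda)\Big\},\tag{3}$$

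with $D(\infty)\triangleq1$. We will see that $D(v)$ is the fraction of inputs that can be skipped at the price of variance $v$.

**Lemma 1** *The function $D$ is a concave increasing bijection from $[0,\infty)$ to $[0,1)$. Every $v>0$ equals $V(\lambda)$ for some $\lambda$, and $D(V(\lambda))=\mathrm E(1-A/\lambda)_+$. We have $D(v)\ge v/(1+v)$, with equality for $A=1$. For the half-normal profile, $D(v)\sim(3v/(2\pi))^{1/3}$ as $v\to0$.*

By *data* we mean a sequence of random pairs $(\mathbf X,Y)\in\mathbb R^n\times\{\pm1\}$, independent of the neuron's random choices, such that $(\mathbf w^T\mathbf X,Y)$ converges in law to a pair $(S,Y)$ in which $S$ has a density. We call this limit the *margin law*.

Let $\Delta_n(K)\triangleq n^{-1}\sum_iX_i^2\mathbf 1\{|X_i|>K\}$. The data are *diffuse* if

$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathrm P(\Delta_n(K)>\theta)=0\quad\text{for every }\theta>0.$$

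This holds under arbitrary dependence if the $X_i^2$ are uniformly integrable. Diffuse data are *standardized* if $n^{-1}\sum_{i\in I_n}(X_i^2-1)\to0$ in probability for every deterministic sequence of index sets $I_n$.

Standard Gaussian inputs are standardized. So are all inputs supported on $\{\pm1\}^n$, such as the outputs of a layer of sign neurons. The property is preserved by finite mixtures. It is also preserved by adding any vector of norm $o_P(\sqrt n)$, as one sees from Cauchy–Schwarz and $(x+y)^2\mathbf 1\{|x+y|>K\}\le4x^2\mathbf 1\{|x|>K/2\}+4y^2$.

**Theorem 2** *Fix $\lambda_1>\dots>\lambda_J>0$. The fraction of weights omitted from $\hat S(\lambda_j)$ converges in probability to $D(V(\lambda_j))$. For diffuse data, every subsequence has a further subsequence along which*

$$\Big(\mathbf w^T\mathbf X,\,Y,\,\big(\hat Q(\lambda_j),\hat S(\lambda_j)\big)_{j\le J}\Big)\Rightarrow\Big(S,\,Y,\,\big(q_j,\,S+B_{q_j}\big)_{j\le J}\Big).$$

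*Here the $q_j$ are nonnegative random variables, and $B$ is a standard Brownian motion independent of $(S,Y,q_1,\dots,q_J)$. If $\mathrm EX_i^2\le1$ for all $i$, then $\mathrm Eq_j\le V(\lambda_j)$. For standardized data, $q_j=V(\lambda_j)$ and the whole sequence converges.*

The Gaussian noise in this limit comes from the masks, which is why the inputs need not be independent.

## 4. Generalization Performance of Randomized Conditional Perceptrons

### 4.1. The Unconditional Perceptron and a Scalar Problem

The *error* of a procedure is the probability that its output differs from $Y$. The unconditional perceptron has limiting error $\epsilon_{\rm uc}\triangleq\mathrm P(\operatorname{sgn}S\ne Y)$.

Let $Z_v\triangleq S+B_v$, with $B$ a standard Brownian motion independent of $(S,Y)$. A *rule* has finitely many levels $v_1>\dots>v_J>0$ and a private random seed. It observes $Z_{v_1},\dots,Z_{v_J},Z_0$ in order, stops when it chooses, and outputs a label $\hat Y$. Let $T$ be the last level observed, with $T=\infty$ if there is none. Define

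$$F(\epsilon)\triangleq\inf\big\{\mathrm P(\hat Y\ne Y):\ \mathrm E\,D(T)\ge\epsilon\big\},\tag{4}$$

where the infimum is over rules. The function $F$ depends only on the profile and the margin law. It is nondecreasing, and it is convex because rules can be mixed. Hence it is continuous on $(0,1)$.

### 4.2. The Exact Tradeoff

The following is our main result.

**Theorem 3** *Fix weights with any profile, any margin law, and $\epsilon\in(0,1)$.*

*(a) For every $\delta>0$, a single randomized conditional perceptron has limiting saving at least $\epsilon$ and limiting error at most $F(\epsilon)+\delta$ on all standardized data with this margin law.*

*(b) There are standardized data with this margin law on which every sequence of procedures with $\liminf(\text{saving})\ge\epsilon$ has $\liminf(\text{error})\ge F(\epsilon)$.*

We next evaluate $F$ near full computation. The limit $n\to\infty$ is always taken first. Call the margin law *regular* if $S\,\mathrm E[Y|S]>0$ almost surely, and $S$ gives positive mass to both $(-\theta,0)$ and $(0,\theta)$ for every $\theta>0$. A Gaussian student–teacher pair with positive overlap has a regular margin law. Put

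$$L\triangleq\log(1/\delta),\qquad H(L)\triangleq\mathrm E\,D\Big(\frac{S^2}{2L}\Big).$$

**Theorem 4** *(a) For every small $\delta$, there is a threshold design, with parameters depending only on $\delta$ and the profile, that satisfies $\limsup_n\mathrm P(\text{output}\ne\operatorname{sgn}(\mathbf w^T\mathbf X))\le\delta$ on all diffuse data. On standardized data, its limiting saving is at least $(1-o(1))H(L)$ as $\delta\to0$.*

*(b) For a regular margin law, this saving is optimal:*

$$\sup\{\epsilon:F(\epsilon)\le\epsilon_{\rm uc}+\delta\}=(1+o(1))H(L).$$

*(c) If, in addition, the profile is half-normal and $\mathrm E|S|^{2/3}<\infty$, then as $\epsilon\to0$,*

$$F(\epsilon)=\epsilon_{\rm uc}+\exp\Big(-\frac{\kappa+o(1)}{\epsilon^3}\Big),\qquad\kappa\triangleq\frac3{4\pi}\big(\mathrm E|S|^{2/3}\big)^3.\tag{5}$$

The design in (a) needs no calibration data and no knowledge of the margin law.

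**Corollary 5** *In the student–teacher setting of [9, 10], with standard Gaussian inputs and the maximal margin student, the constraint $\overline\mu_c'\le1-\epsilon$ can be met with generalization error at most*

$$\epsilon_{\rm uc}+\exp\Big(-\frac{\kappa+o(1)}{\epsilon^3}\Big),\qquad\kappa=\frac{3\,\Gamma(5/6)^3}{2\pi^{5/2}}\approx0.1233.$$

*The second term does not depend on the size of the training set.*

In [9, 10], the alignment is $\rho=\cos(\arccos\sqrt{\tau_q}+\pi\epsilon_{\rm uc})$, where $\tau_q$ is the energy retained by pruning. For $\epsilon_{\rm uc}>0$ and any $q$ with $\rho\ge0$, their excess term is therefore at least $\epsilon^{1/(2\sin^2(\pi\epsilon_{\rm uc}))}$. It stays polynomial even when $q$ is optimized.

### 4.3. Isotropic Inputs and Further Guarantees

Call the data *isotropic* if $\mathrm E\mathbf X=\mathbf 0$ and $\mathrm E\mathbf X\mathbf X^T=\mathbf I$. The next result shows that isotropy neither improves the exponent nor rescues the magnitude order.

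**Theorem 6** *Let the profile be half-normal, and fix a regular margin law with $S\sim N(0,1)$.*

*(a) For every small $\delta$, there are isotropic standardized data with this margin law on which $\limsup(\text{error})\le\epsilon_{\rm uc}+\delta$ forces $\limsup(\text{saving})\le(1+o(1))(\kappa/L)^{1/3}$. The input law is within total variation distance $e^{-\sqrt L/2}$ of $N(\mathbf 0,\mathbf I)$.*

*(b) Fix $\epsilon\in(0,1)$ and, for each $n$, a deterministic order of the coordinates. There are isotropic standardized data with this margin law on which procedures that read in this order and have $\liminf(\text{saving})\ge\epsilon$ satisfy $\liminf(\text{error})\ge\epsilon_{\rm uc}+c\epsilon^4$. The constant $c>0$ depends only on the margin law.*

Our converses are minimax statements. They do not exclude a better constant for a design tied to exactly $N(\mathbf 0,\mathbf I)$, but (a) shows that such a gain is lost under a vanishing isotropic perturbation. Part (b) covers the neuron of [9], even with additional exits.

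Faster than polynomial decay requires neither standardization nor several exits.

**Proposition 7** *Let the data be diffuse with $\mathrm EX_i^2\le1$ for all $i$, let $s_0$ be a median of $|S|$, and let $0<\epsilon<1/8$. A threshold design with one exit has $\liminf(\text{saving})\ge\epsilon$ and*

$$\limsup(\text{error})\le\epsilon_{\rm uc}+\exp\Big(-\frac{s_0^2}{8D^{-1}(8\epsilon)}\Big).$$

By Lemma 1, the excess is $e^{-\Omega(1/\epsilon)}$ for every profile and $e^{-\Omega(1/\epsilon^3)}$ for the half-normal profile. For bounded inputs, there is also a guarantee at finite $n$ that extends to networks with arbitrary weights.

**Proposition 8** *Fix $n$, $\mathbf w$ and $\ell>0$. Replace (2) by the test $|\hat S(\lambda_j)|>b_j$, where*

$$b_j\triangleq\Big(\frac{2\ell}n\sum_ig_i(\lambda_j)\Big)^{1/2}+\frac{2\ell\lambda_j}{3\sqrt n}.$$

*For every $\mathbf x\in[-1,1]^n$, with probability at least $1-2Je^{-\ell}$, the neuron outputs $\operatorname{sgn}(\mathbf w^T\mathbf x)$ and never continues past an exit $j$ with $|\mathbf w^T\mathbf x|>2b_j$. In a feedforward network of $N$ such neurons, this holds for all neurons at once with probability at least $1-2NJe^{-\ell}$.*

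## Appendix A. Proofs of Lemma 1 and Theorem 2

### A.1. Proof of Lemma 1

For $t\ge0$ and $p\in(0,1]$, we have

$$1-p\le t^2(1/p-1)+(1-t)_+^2.\tag{6}$$

Indeed, the right side minus the left is $(t-p)^2/p$ if $t\le1$, and $(1-p)(t^2/p-1)$ otherwise. Equality holds for $p=\min\{1,t\}$.

Take $t=A/\lambda'$ and $p=\min\{1,A/\lambda\}$, and average. This gives

$$\mathrm E(1-A/\lambda)_+\le V(\lambda)/\lambda'^2+\psi(\lambda'),$$

with equality at $\lambda'=\lambda$. Thus $D(V(\lambda))=\mathrm E(1-A/\lambda)_+$. The function $V$ is continuous and nondecreasing, with limits $0$ and $\infty$. So it takes every positive value, $D(v)<1$ for finite $v$, and $D(v)\to1$ as $v\to\infty$.

As an infimum of increasing affine functions, $D$ is concave and nondecreasing. Also $0\le D(0+)\le\inf\psi=0$. A concave nondecreasing function that does not attain its supremum is strictly increasing, so $D$ is a bijection.

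Fatou's lemma gives $\mathrm EA^2\le1$. Hence (6) with $t=A/\lambda$ and $p=1/(1+v)$ gives $D(v)\ge v/(1+v)$. For $A=1$, equality follows by taking $\lambda=1+v$.

The half-normal density at zero is $f_0=\sqrt{2/\pi}$. As $\lambda\to0$, we have $\mathrm E(1-A/\lambda)_+\sim f_0\lambda/2$ and $V(\lambda)\sim f_0\lambda^3/6$. Therefore $D(v)^3/v\to3f_0^2/4=3/(2\pi)$. ■

### A.2. Proof of Theorem 2

**Step 1: Counts and variances.** The omitted fraction has variance at most $1/n$, and its mean tends to $\mathrm E(1-A/\lambda_j)_+=D(V(\lambda_j))$. This proves the first claim.

We have $\|\mathbf X\|^2/n\le K^2+\Delta_n(K)$ and $\max_iX_i^2/n\le K^2/n+\Delta_n(K)$. For diffuse data, the former is therefore tight and the latter tends to zero in probability. In particular, each $Q(\lambda_j)$ is tight. Truncation at $K$ gives

$$\mathrm E\big[|\hat Q(\lambda)-Q(\lambda)|\;\big|\;\mathbf X\big]\le\lambda^2\big(K^2n^{-1/4}+2\Delta_n(K)\big),$$

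so $\hat Q(\lambda)-Q(\lambda)\to0$ in probability.

The number $g_i(\lambda)=a_i^2(\lambda-\bar a_i)_+/\bar a_i$ is within $2\lambda/\sqrt n$ of $a_i(\lambda-a_i)_+$. Hence $n^{-1}\sum_ig_i(\lambda)\to V(\lambda)$. If $\mathrm EX_i^2\le1$, Fatou's lemma bounds the mean of any weak limit of $Q(\lambda)$ by $V(\lambda)$.

For standardized data, round the $g_i(\lambda)$ to a finite grid and apply the definition to each level set. The rounding error is at most the mesh times $1+\|\mathbf X\|^2/n$. Thus $Q(\lambda)\to V(\lambda)$ in probability.

**Step 2: Gaussian limit.** Given $(\mathbf X,Y)$, the vector $(\hat S(\lambda_j)-\mathbf w^T\mathbf X)_j$ is a sum of $n$ independent centered vectors. The entries of the $i$th are at most $\lambda_1|X_i|/\sqrt n$ in absolute value. For $p\le p'$,

$$\operatorname{Cov}\big(\mathbf 1\{U_i\le p\}/p,\ \mathbf 1\{U_i\le p'\}/p'\big)=1/p'-1.$$

The conditional covariance matrix therefore has entries $\min\{Q(\lambda_j),Q(\lambda_l)\}$.

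Expand each factor of the conditional characteristic function to second order. At any fixed argument, that function differs from the Gaussian one with the same covariance by $O(n^{-3/2}\sum_i|X_i|^3)$. This tends to zero in probability by Step 1. Pass to a subsequence along which $(\mathbf w^T\mathbf X,Y,(Q(\lambda_j))_j)$ converges in law. Bounded convergence of the joint characteristic functions gives the stated limit. ■

## Appendix B. Proof of Theorem 3

### B.1. A least favorable distribution

Fix $\eta\in(0,1)$. For $1\le b\le m\triangleq\lceil2\log(1/\eta)/\log(1+\eta)\rceil$, define the block

$$I_b\triangleq\{i:\eta(1+\eta)^{b-1}\le a_i<\eta(1+\eta)^b\}.$$

The blocks cover every $i$ with $a_i\in[\eta,1/\eta)$. We ignore empty blocks. Let $\mathbf h_b$ be the restriction of $\mathbf w$ to $I_b$, scaled to unit norm. Put

$$\Sigma\triangleq\mathbf I+\eta^{-1}\sum_b\mathbf h_b\mathbf h_b^T,\qquad\mathrm P_0\triangleq N(\mathbf 0,\Sigma),\qquad\sigma^2\triangleq\mathbf w^T\Sigma\mathbf w\ge1.$$

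Let $f$ be the density of $S$, and let $\varphi_\sigma$ be that of $N(0,\sigma^2)$. Define the input law $\mathrm P_\eta$ by

$$\frac{d\mathrm P_\eta}{d\mathrm P_0}(\mathbf x)=\frac{f(\mathbf w^T\mathbf x)}{\varphi_\sigma(\mathbf w^T\mathbf x)}.\tag{7}$$

Given $\mathbf X$, draw the label from the conditional law of $Y$ given $S=\mathbf w^T\mathbf X$. Then $(\mathbf w^T\mathbf X,Y)$ has exactly the prescribed margin law.

The reweighting (7) preserves the conditional law of $\mathbf X$ given $\mathbf w^T\mathbf X$. A sample from $\mathrm P_\eta$ can thus be written as

$$\mathbf X=\mathbf X'+(S-\mathbf w^T\mathbf X')\frac{\Sigma\mathbf w}{\sigma^2},\qquad\mathbf X'=\mathbf G+\sum_b\zeta_b\mathbf h_b,\tag{8}$$

where $S$, $\mathbf G\sim N(\mathbf 0,\mathbf I)$ and the $\zeta_b\sim N(0,1/\eta)$ are independent. Since $\|\Sigma\mathbf w\|^2\le(1+1/\eta)\sigma^2$, we have $\|\mathbf X-\mathbf G\|=O_P(\sqrt{(m+1)/\eta})$. The data are therefore standardized, both for fixed $\eta$ and for $\eta=1/\log n$.

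### B.2. Two auxiliary results

For a set $R$ of indices, let $\nu(R)\triangleq\operatorname{Var}_{\mathrm P_0}(\mathbf w^T\mathbf X\mid\mathbf X_R)$. Since $\mathrm P_0$ is Gaussian, this is a deterministic function of $R$. Let $\psi_n(\lambda)\triangleq n^{-1}\sum_i(1-a_i/\lambda)_+^2$, and put

$$e_n(\eta)\triangleq3\eta+\frac{\#\{i:a_i\notin[\eta,1/\eta)\}}n+\sup_{\lambda>0}|\psi_n(\lambda)-\psi(\lambda)|.$$

The last term tends to zero by Pólya's theorem. Indeed, the $\psi_n$ are nondecreasing with values in $[0,1]$, and they converge pointwise to $\psi$, which increases continuously from $0$ to $1$.

**Lemma 9** *For every $R$, we have $1-|R|/n\le D(\nu(R))+e_n(\eta)$.*

**Proof** Under $\mathrm P_0$, write $\mathbf X=\mathbf G+\sum_b\zeta_b\mathbf h_b$. The blocks and the remaining coordinates are independent. Let $r_b\triangleq\sum_{i\in R}h_{b,i}^2$. Given $\mathbf X_R$, the variable $\zeta_b$ has variance $1/(\eta+r_b)$. The unread part of $\mathbf h_b^T\mathbf X$ is $(1-r_b)\zeta_b$ plus an independent $N(0,1-r_b)$ variable. Its conditional variance is

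$$\frac{(1-r_b)^2}{\eta+r_b}+1-r_b=(1+\eta)\Big(\frac1{p_b}-1\Big),\qquad p_b\triangleq\frac{\eta+r_b}{1+\eta}.$$

It follows that $\nu(R)\ge n^{-1}\sum_b\sum_{i\in I_b}a_i^2(1/p_b-1)$.

Let $u_b$ be the fraction of $I_b$ outside $R$. Magnitudes within a block differ by a factor of at most $1+\eta$, so

$$1-p_b=\frac{1-r_b}{1+\eta}\ge\frac{u_b}{(1+\eta)^3}\ge u_b-3\eta.$$

Summing (6) with $t=a_i/\lambda$ and $p=p_b$ gives, for every $\lambda>0$,

$$\frac1n\sum_b|I_b|u_b\le3\eta+\frac{\nu(R)}{\lambda^2}+\psi_n(\lambda).$$

Add the coordinates outside the blocks and take the infimum over $\lambda$. ■

The next lemma handles adaptivity, and it is exact for every $n$.

**Lemma 10** *For every procedure there is a rule, coupled with a run of the procedure on $\mathrm P_\eta$, such that $\mathbf w^T\mathbf X=S$, the true labels agree, the outputs agree, and $T\ge\nu(R)$.*

**Proof** Let the procedure go on to read all remaining coordinates after giving its output. Put $t(I)\triangleq\sigma^2-\nu(I)$. This increases from $0$ to $\sigma^2$ as the set $I$ of coordinates read grows.

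Suppose the procedure has read $I$ and asks for $i\notin I$. Its choices so far are functions of its seed and $\mathbf X_I$. Under $\mathrm P_0$, the conditional law of $X_i$ given the history is therefore $N(\mu,\beta^2)$, where $\mu=\mathrm E_0[X_i|\mathbf X_I]$ and $\beta^2=\operatorname{Var}_0(X_i|\mathbf X_I)>0$. Reading $X_i$ changes the conditional mean of $\mathbf w^T\mathbf X$ by $\gamma(X_i-\mu)/\beta$, where

$$\gamma=\operatorname{Cov}_0(\mathbf w^T\mathbf X,X_i\mid\mathbf X_I)/\beta,\qquad\gamma^2=t(I\cup\{i\})-t(I).$$

Now take a standard Brownian motion $M$ on $[0,\sigma^2]$, independent of the seed, and answer the request with

$$X_i=\mu+\frac\beta\gamma\big(M_{t(I\cup\{i\})}-M_{t(I)}\big).\tag{9}$$

If $\gamma=0$, answer with a fresh $N(\mu,\beta^2)$ variable instead. The successive times $t(I)$ are stopping times with finitely many values. By the Markov property, each answer has the correct conditional law. So $\mathbf X\sim\mathrm P_0$, independently of the procedure's seed. The changes in conditional mean telescope to $\mathbf w^T\mathbf X=M_{\sigma^2}$.

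Reweight this probability space by $f(M_{\sigma^2})/\varphi_\sigma(M_{\sigma^2})$. By (7), the simulated input now has law $\mathrm P_\eta$ and is still independent of the seed. The process $M$ becomes a Brownian bridge from $0$ to an endpoint with density $f$. Such a bridge can be realized as

$$M_t=\frac t{\sigma^2}Z_{u(t)},\qquad u(t)\triangleq\frac{\sigma^2(\sigma^2-t)}t,\qquad M_0=0.$$

Indeed, given $S$, this process is Gaussian with mean $tS/\sigma^2$ and covariance $s(\sigma^2-t)/\sigma^2$ for $s\le t$. In this realization, $Y$ is conditionally independent of the simulation given $S$, so it has the law required of the label.

Up to its output, the simulation observes $Z$ at decreasing levels from the finite set $\{u(t(I)):I\subseteq\{1,\dots,n\}\}$, where $u(0)=\infty$. It is therefore a rule. Its last level is $T=u(t(R))\ge\sigma^2-t(R)=\nu(R)$. ■

### B.3. Proof of the theorem

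**Step 1: Achievability.** By continuity of $F$, some rule has $\mathrm ED(T)>\epsilon$ and error less than $F(\epsilon)+\delta$. Describe it by its probabilities of continuing, outputting $+1$, and outputting $-1$ at each stage, given the observations and that the stage is reached. Its error and $\mathrm ED(T)$ are expectations of finite sums of products of these functions, with bounded coefficients.

Replace each function by its conditional expectation on a finite partition of its domain into rectangles. Along refining dyadic partitions, these converge in $L^1$. Both strict inequalities therefore survive for a fine enough partition, and each decision then takes $O(1)$ operations.

Choose $\lambda_j$ with $V(\lambda_j)=v_j$. Run this rule with $\hat S(\lambda_j)$ in place of $Z_{v_j}$ and $\mathbf w^T\mathbf X$ in place of $Z_0$. Every $Z_v$ has a density, so the boundaries of the rectangles are null sets. By Theorem 2, on any standardized data with the given margin law, the error converges to that of the rule and the saving converges to $\mathrm ED(T)$.

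**Step 2: Converse.** Use $\mathrm P_\eta$ with $\eta=1/\log n$. These data are standardized, and $e_n(\eta)\to0$ because $0<A<\infty$. By Lemmas 9 and 10, a procedure with saving at least $\epsilon-o(1)$ gives a rule with the same error and

$$\mathrm ED(T)\ge\mathrm ED(\nu(R))\ge\epsilon-o(1).$$

Its error is thus at least $F(\epsilon-o(1))$, which tends to $F(\epsilon)$. ■

## Appendix C. Proofs of Theorem 4 and Corollary 5

### C.1. Auxiliary results

Let $\Phi$ be the standard normal distribution function. Concavity and monotonicity of $D$ give

$$\min\{1,c\}D(v)\le D(cv)\le\max\{1,c\}D(v).\tag{10}$$

Hence $H(L')\sim H(L)$ whenever $L'\sim L$. Moreover, for $L\ge1$,

$$H(L)\ge c_0D\big(1/(2L)\big)\ge\frac{c_0}{3L},\qquad c_0\triangleq\mathrm E\min\{1,S^2\}>0.\tag{11}$$

For $\theta\in(0,1/4)$, put $\Theta_L(s)\triangleq(1+\theta)(|s|+\theta)^2/(2L)$. If $|s|<\sqrt\theta$, then $\Theta_L(s)\le1/(2L)$. Splitting at $|S|=\sqrt\theta$ and using (10) and (11), we obtain

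$$\mathrm ED(\Theta_L(S))\le\Big[(1+\theta)(1+\sqrt\theta)^2+\mathrm P(|S|<\sqrt\theta)/c_0\Big]H(L).\tag{12}$$

The bracket tends to $1$ as $\theta\to0$.

Let $\chi(S)\triangleq|\mathrm E[Y|S]|$. If the margin law is regular and $\hat Y$ is conditionally independent of $Y$ given $S$, then

$$\mathrm P(\hat Y\ne Y)-\epsilon_{\rm uc}=\mathrm E\big[\chi(S)\mathbf 1\{\hat Y\ne\operatorname{sgn}S\}\big].\tag{13}$$

**Lemma 11** *Fix a regular margin law and $\theta\in(0,1/4)$. There is $c>0$ such that, for all large $L$, every rule with error at most $\epsilon_{\rm uc}+e^{-L}$ satisfies $\mathrm P(T\ge\Theta_L(S))\le e^{-cL}$.*

**Proof** Write $\mathrm P^s$ for probabilities when the rule is run on $Z_v=s+B_v$. By (13) and regularity, for each $y\in\{\pm1\}$ there is $s_y$ with $|s_y|<\theta$, of sign opposite to $y$, such that $\mathrm P^{s_y}(\hat Y=y)\le Ce^{-L}$. Here $C$ depends only on $\theta$ and the margin law.

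Fix $s$ and let $v=\Theta_L(s)$. The event $\{T\ge v,\hat Y=y\}$ depends only on $Z_v$, the increments $(Z_u-Z_v)_{u\ge v}$, and the seed. The last two are independent of $Z_v$, and their law does not involve $s$. The Neyman–Pearson lemma for $N(s_y,v)$ against $N(s,v)$ gives

$$\mathrm P^s(T\ge v,\hat Y=y)\le\Phi\Big(\Phi^{-1}(Ce^{-L})+\frac{|s-s_y|}{\sqrt v}\Big)\le\Phi\Big(-(1-o(1))\sqrt{2L}+\sqrt{\frac{2L}{1+\theta}}\Big).$$

The right side is exponentially small in $L$, uniformly in $s$ and in the rule. Sum over $y$ and average over $s$. ■

### C.2. Proof of Theorem 4

**Step 1: The error of the design.** Let $v_j=L(1+1/L)^{1-j}$, and let $J$ be the first index with $v_J\le L^{-2}$. Then $J=O(L\log L)$. Choose $\lambda_j$ with $V(\lambda_j)=v_j$, and set $z^2=2(L+\log J)\sim2L$.

An exit at $j$ with the wrong sign requires

$$|\hat S(\lambda_j)-\mathbf w^T\mathbf X|\ge z\sqrt{\max\{\hat Q(\lambda_j),v_j\}}.$$

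This is a closed condition. By Theorem 2 and the portmanteau theorem, its probability has upper limit at most $2\Phi(-z)\le e^{-z^2/2}$. The sum over $j$ is at most $\delta$.

**Step 2: The saving of the design.** On standardized data, the saving converges to $\mathrm ED(T)$ for the rule that stops at the first $j$ with $|Z_{v_j}|>z\sqrt{v_j}$.

Fix $\theta\in(0,1)$ and condition on $S=s$ with $|s|\ge\theta$. For large $L$, uniformly in such $s$, the number $u\triangleq(1-\theta)^2s^2/z^2$ is at least $v_J$. Let $v$ be the largest level not exceeding $u$. Then $v\ge\min\{L,u/(1+1/L)\}$. Since $D(L)\to1$, (10) gives

$$D(v)\ge\big((1-\theta)^2-o(1)\big)D\big(s^2/(2L)\big).$$

We also have $z\sqrt v\le(1-\theta)|s|$, so $T<v$ requires $|B_v|\ge\theta|s|$. By Chebyshev's inequality, this has probability at most $1/(\theta z)^2=o(1)$.

By (11), the values $|S|<\theta$ contribute at most $\mathrm P(|S|<\theta)H(L)/c_0$ to $H(L)$. Letting $L\to\infty$ and then $\theta\to0$ gives $\mathrm ED(T)\ge(1-o(1))H(L)$. This proves (a). The same rule proves the lower bound in (b).

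**Step 3: Optimality.** Suppose $F(\epsilon)\le\epsilon_{\rm uc}+\delta$. Then some rule has $\mathrm ED(T)\ge\epsilon$ and error at most $\epsilon_{\rm uc}+e^{-L'}$, where $L'=L-\log2$. Lemma 11 gives

$$\epsilon\le\mathrm ED(\Theta_{L'}(S))+e^{-cL'}.$$

The last term is $o(H(L))$ by (11). Apply (12), and let $L\to\infty$ and then $\theta\to0$. This proves (b).

**Step 4: The half-normal profile.** By Lemma 1, $D(v)/v^{1/3}$ is bounded and tends to $(3/(2\pi))^{1/3}$ as $v\to0$. Dominated convergence gives

$$H(L)\sim(\kappa/L)^{1/3}.\tag{14}$$

Fix $\theta\in(0,\kappa)$ and let $\epsilon$ be small. The supremum in (b) exceeds $\epsilon$ at $L=(\kappa-\theta)/\epsilon^3$, and is below $\epsilon$ at $L=(\kappa+\theta)/\epsilon^3$. Monotonicity of $F$ gives (5). ■

### C.3. Proof of Corollary 5

The teacher and the training inputs have a rotation invariant law, and the maximal margin student $\mathbf W$ is rotation equivariant. Hence $\mathbf W$ is uniform on the sphere. It is also independent of the test input.

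The excess error is at most the probability of disagreeing with $\operatorname{sgn}(\mathbf W^T\mathbf X)$. This probability and the saving depend only on the law of $\mathbf W$. We may therefore realize $\mathbf W$ by normalizing the first $n$ terms of one sequence of independent standard normal variables. Almost surely the profile is half-normal, and $\mathbf W^T\mathbf X\sim N(0,1)$ given $\mathbf W$.

Apply Theorem 4(a) given this sequence, with label $\operatorname{sgn}(\mathbf W^T\mathbf X)$ and $L=(\kappa-\theta)/\epsilon^3$. By (14), the limiting saving is at least $\epsilon$ when $\epsilon$ is small. Average over the sequence by bounded convergence. Since $\theta>0$ is arbitrary and $\mathrm E|S|^{2/3}=2^{1/3}\Gamma(5/6)/\sqrt\pi$, the claim follows. ■

## Appendix D. Proof of Theorem 6

In both parts, the label is drawn from its conditional law given $S=\mathbf w^T\mathbf X$, so (13) applies.

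### D.1. Proof of part (a)

**Step 1: An isotropic mixture.** Take $\eta=L^{-1/2}$, so that $m=O(\sqrt L\log L)$. By (8), $\mathrm P_\eta=N(\mathbf 0,\Sigma_1)$ with

$$\Sigma_1=\Sigma-(\sigma^{-2}-\sigma^{-4})\Sigma\mathbf w\mathbf w^T\Sigma.$$

We have $\mathbf w^T\Sigma_1\mathbf w=1$ and $0\preceq\Sigma_1\preceq\Sigma$. The matrix $\Sigma_1-\mathbf I$ has rank at most $m+1$ and operator norm at most $1/\eta$. Let $\alpha=e^{-\sqrt L}$, and define

$$\Sigma_2\triangleq\mathbf I-\frac\alpha{1-\alpha}(\Sigma_1-\mathbf I),\qquad\mathrm P_*\triangleq\alpha\mathrm P_\eta+(1-\alpha)N(\mathbf 0,\Sigma_2).$$

For large $L$, the matrix $\Sigma_2$ is positive definite. The mixture is isotropic, and both components have $\mathbf w^T\mathbf X\sim N(0,1)$. For fixed $L$, both are $O_P(1)$ perturbations of a standard Gaussian vector, so $\mathrm P_*$ is standardized. Pinsker's inequality and the Gaussian relative entropy formula give

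$$d_{\rm TV}\big(\mathrm P_*,N(\mathbf 0,\mathbf I)\big)\le\alpha+O(\|\Sigma_2-\mathbf I\|_F)=O\big(\alpha\sqrt{m+1}/\eta\big)\le e^{-\sqrt L/2}\tag{15}$$

for large $L$.

**Step 2: A change of measure.** For large $n$, the procedure has excess error at most $2\delta$ under $\mathrm P_*$. Each component contributes a nonnegative excess by (13). The excess under $\mathrm P_\eta$ is therefore at most $2\delta/\alpha=e^{-L'}$, where $L'\sim L$.

Fix $\theta\in(0,1/4)$, and let $E$ be the event $\nu(R)\ge\Theta_{L'}(\mathbf w^T\mathbf X)$. It depends only on $\mathbf X$ and the seed. Lemmas 10 and 11 give $\mathrm P_\eta(E)\le e^{-cL'}$. Since $\Sigma\succeq\mathbf I$ and $\sigma\ge1$, (7) gives

$$\frac{dN(\mathbf 0,\mathbf I)}{d\mathrm P_\eta}(\mathbf x)\le(1+1/\eta)^{m/2}e^{(\mathbf w^T\mathbf x)^2/2}.$$

The right side is $e^{o(L)}$ when $|\mathbf w^T\mathbf x|\le L^{1/4}$. Under $N(\mathbf 0,\mathbf I)$, the event $E$ thus has probability at most $e^{-cL'+o(L)}+2e^{-\sqrt L/2}$. By (15), $\mathrm P_*(E)=O(e^{-\sqrt L/2})$.

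**Step 3: The saving.** Lemma 9 holds for every set $R$, so the saving under $\mathrm P_*$ is at most

$$\mathrm ED(\Theta_{L'}(S))+e_n(\eta)+\mathrm P_*(E).$$

For the half-normal profile, $\limsup_ne_n(\eta)=O(\eta)=o(L^{-1/3})$. Apply (12) and (14), and let $\theta\to0$. ■

### D.2. Proof of part (b)

Let $I$ consist of the last $\lceil\epsilon n/2\rceil$ indices in the order, and let $r\triangleq\|\mathbf w_I\|^2$. We have $\mathrm P(A<\epsilon/4)<\epsilon/4$. For large $n$, at least $\epsilon n/4$ indices of $I$ therefore have $a_i\ge\epsilon/4$, and $(\epsilon/4)^3\le r<1$. Define the orthonormal vectors $\mathbf e_1\triangleq\mathbf w_{I^c}/\sqrt{1-r}$ and $\mathbf e_2\triangleq\mathbf w_I/\sqrt r$.

Draw $S_1\sim N(0,1)$, and toss an independent coin that shows heads with probability $\sqrt{1-r}$. On heads, set $S=S_1$. On tails, draw $S\sim N(0,1)$ afresh. Let

$$S_2\triangleq\frac{S-\sqrt{1-r}\,S_1}{\sqrt r},\qquad\mathbf X\triangleq S_1\mathbf e_1+S_2\mathbf e_2+\mathbf G_\perp,$$

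where $\mathbf G_\perp$ is an independent standard Gaussian vector on the orthogonal complement of $\mathbf e_1,\mathbf e_2$. From $\mathrm ESS_1=\sqrt{1-r}$ we get $\mathrm ES_1S_2=0$ and $\mathrm ES_2^2=1$. The data are thus isotropic and standardized, and $\mathbf w^T\mathbf X=S\sim N(0,1)$.

A run that enters $I$ leaves at most $\epsilon n/2$ coordinates unread. The procedure must therefore stop before $I$ with probability at least $\epsilon/2-o(1)$. This event, and the output on it, depend only on the seed, $S_1$ and $\mathbf G_\perp$. They are independent of the coin and of the fresh draw.

Tails has probability $1-\sqrt{1-r}\ge r/2$. By (13), the excess error is at least

$$\frac r2\Big(\frac\epsilon2-o(1)\Big)\min_{y=\pm1}\mathrm E\big[\chi(S)\mathbf 1\{\operatorname{sgn}S=y\}\big].$$

The minimum is positive by regularity, and $r\ge(\epsilon/4)^3$. ■

## Appendix E. Proofs of Propositions 7 and 8

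**Proof of Proposition 7** Take one exit with $v_1=V(\lambda_1)=D^{-1}(8\epsilon)$ and $z=s_0/(2\sqrt{v_1})$. As in Step 1 of Appendix C.2, the probability of disagreeing with the unconditional perceptron has upper limit at most $e^{-z^2/2}$. This is the claimed error bound.

In any subsequential limit from Theorem 2, Markov's inequality gives $\mathrm P(q_1\le4v_1)\ge3/4$. So with probability at least $1/4$, both $q_1\le4v_1$ and $|S|>s_0$ hold. On this event the threshold in (2) is at most $s_0$, and $SB_{q_1}\ge0$ with conditional probability at least $1/2$. Since (2) is an open condition, the exit probability has lower limit at least $1/8$. The saving therefore has lower limit at least $D(v_1)/8=\epsilon$. ■

**Proof of Proposition 8** The difference $\hat S(\lambda_j)-\mathbf w^T\mathbf x$ is a sum of independent centered terms bounded by $\lambda_j/\sqrt n$. Its variance is at most $n^{-1}\sum_ig_i(\lambda_j)$. By Bernstein's inequality, with probability at least $1-2Je^{-\ell}$, we have $|\hat S(\lambda_j)-\mathbf w^T\mathbf x|\le b_j$ for all $j$. On this event, every exit has the correct sign, and $|\mathbf w^T\mathbf x|>2b_j$ forces an exit.

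For a network, apply this bound to each neuron at the input it receives in the unconditional network, and take a union bound. On the resulting event, induction over the layers shows that each neuron does receive that input. ■
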